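\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A One-Message Proof of the Field-Code Compiler Theorem\\
for Certified Empirical Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the field-code compiler theorem of Mai et al.\ (2026). The theorem lets two parties sample an exact coupling of their empirical measures and certify the Wasserstein-1 distance to within $2\Delta$, where $\Delta$ is the cell diameter of a public partition. Its bit budget is expressed through the cell counts predicted by a transport field and the residuals that correct them. We show that neither predictions nor residuals need to be computed. The target party sorts his points by cell and sends his nonzero counts, and the parties then sample at a shared random rank. The marginals are exact by construction, one chain of inequalities gives every accuracy bound, and one inclusion of supports gives the bit budget. The proof invokes no theorem of optimal transport. It keeps every constant and saves one round, the length headers, and all of the field bits.
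\end{abstract}

\section{Introduction}

\subsection{Motivation}

When source and target samples are stored on different machines, pairing them cheaply becomes a communication problem. Suppose Alice holds $x_1,\dots,x_n$ and Bob holds $y_1,\dots,y_n$, with empirical measures $\mu=\frac1n\sum_i\delta_{x_i}$ and $\nu=\frac1n\sum_k\delta_{y_k}$. They want to draw a source--target pair with marginals $\mu$ and $\nu$ whose expected distance is close to
\[
W_1(\mu,\nu)=\min_{\pi}\int\|x-y\|_2\,d\pi(x,y),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Alice should also learn a tight upper bound on this value.

The main theorem of \citet{mai2026} achieves both goals by completing a transport field into a sampler. Alice uses the field to predict how many targets fall in each public cell, and Bob returns corrections. Alice then solves a transport problem to the cell representatives, and a random draw inside each cell lifts her solution to the true targets. The analysis must account for both count lists, verify the marginals and cost of the lift, and compare three measures through the triangle inequality for $W_1$. We prove the theorem with a protocol that needs none of these steps.

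\subsection{Research Questions}

We address two questions. RQ1 asks whether exact marginals and the $2\Delta$ bounds can be obtained without lifting a coarse coupling. RQ2 asks whether the bit budget of the compiler can be met without exchanging predictions and residuals.

\subsection{Contributions and Evidence}

Theorem~\ref{thm:main} answers both questions affirmatively. For RQ1, the observation is that once Bob sorts his points by cell, his counts tell Alice the cell of his $k$th point for every $k$. She can therefore optimize directly over joint laws of the two \emph{indices}. The true problem and her rounded problem have the same feasible set, so her solution is already a coupling of the true samples.

For RQ2, the observation is that a cell containing a target has either a nonzero predicted count or a nonzero residual. Bob's own list of nonzero counts is therefore never longer than the two lists exchanged by the compiler, whatever the field. The complete proof takes about half a page and appears in Appendix~\ref{app:main}.

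\section{Related Work}

We work in the two-party model of \citet{yao1979}. The closest work is \citet{mai2026}, whose Appendix~A.1 is the only earlier proof of the compiler theorem that we know. The output model, the statement, and the certificate are theirs. So is the idea of sending target counts and solving against cell representatives: their Proposition~1 does this with the full count vector and a within-cell lift, and they present the compiler as an improvement on it. Our protocol is a sparse, rank-indexed variant of that baseline.

Rounding to cells is also standard in centralized transport. \citet[Theorem~3.4]{bobrutsky2025} obtain upper bounds by lifting coarse couplings, \citet[Section~2.1]{jacobs2026} bound the rounding error by the Wasserstein triangle inequality, and \citet[Theorem~2.4]{maggioni2026} bounds the cost of every refinement of a coarse plan. Our elementary devices are familiar as well. Recovering positions from counts is the principle of counting sort \citep[Section~5.2]{knuth1998}, drawing a uniform rank is inverse-transform sampling, and it is folklore that uniformly close objectives have close minima. What we add is the use of sorted ranks to remove the lift from the distributed protocol, and the comparison showing that a field-free message always fits the compiler's budget.

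\section{Problem Formulation and Assumptions}

\subsection{Coupling-Output Communication}

We use the output model of \citet{mai2026}. Only transmitted bits are charged, and local computation is free and exact.

\begin{definition}[Sampler and value certificate]
In a \emph{distributed coupling sampler}, the parties first exchange a transcript. Then, using their inputs and public coins, Alice outputs one of her points and Bob outputs one of his. The law $\Pi$ of this pair given the transcript must have marginals exactly $\mu$ and $\nu$. Its cost is $\langle\Pi,C\rangle=\int\|x-y\|_2\,d\Pi(x,y)$. The sampler is \emph{value-certified} with error $\varepsilon$ if Alice can also compute a number $U$ with $W_1(\mu,\nu)\le U\le W_1(\mu,\nu)+\varepsilon$.
\end{definition}

The original definition allows the certificate to fail with some probability. Ours never fails.

\subsection{Standing Assumptions}

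The first two assumptions describe the inputs. The third serves only to define the budget that we must meet.

\begin{assumption}[Samples]\label{as:samples}
Each party holds $n$ points of $[0,1]^d$, not necessarily distinct, each of mass $1/n$.
\end{assumption}

\begin{assumption}[Partition]\label{as:partition}
The cube is publicly partitioned into cells $C_1,\dots,C_M$ of Euclidean diameter at most $\Delta$, with public representatives $z_j\in C_j$.
\end{assumption}

\begin{assumption}[Field code]\label{as:field}
After a stage costing $B_{\mathrm{field}}$ bits, Alice can evaluate a field $F_\theta$ such that $\|F_\theta(x_i)-y_{\sigma(i)}\|_2\le\eta$ for all $i$, where $\sigma$ is an optimal permutation.
\end{assumption}

Let $m_j$ be the number of Bob's points in $C_j$, and put $\tilde\nu=\sum_j(m_j/n)\delta_{z_j}$. Let $\hat m_j$ be the number of indices $i$ for which $F_\theta(x_i)$, projected onto the cube, lies in $C_j$. The numbers of occupied, predicted, and residual cells are
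\[
t=\#\{j:m_j\ne0\},\qquad
\hat s=\#\{j:\hat m_j\ne0\},\qquad
s=\#\{j:m_j-\hat m_j\ne0\}.
\]

\section{Theoretical Results}

This section states the theorem, compares the two proofs, and records the limits of the guarantee. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{One-Message Certified Coupling}

\begin{theorem}[Compiler theorem, one-message form]\label{thm:main}
Under Assumptions~\ref{as:samples}--\ref{as:partition}, there is a public-coin distributed coupling sampler with exact marginals $\mu,\nu$ in which Alice computes the deterministic certificate $U=W_1(\mu,\tilde\nu)+\Delta$, and
\begin{equation}\label{eq:accuracy}
W_1(\mu,\nu)\le\langle\Pi,C\rangle\le U\le W_1(\mu,\nu)+2\Delta.
\end{equation}
The transcript is a single prefix-free message from Bob, of length $t\big(\lceil\log_2M\rceil+\lceil\log_2(n+1)\rceil\big)$. For every field as in Assumption~\ref{as:field}, this length is at most
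\begin{equation}\label{eq:budget}
\hat s\big(\lceil\log_2M\rceil+\lceil\log_2(n+1)\rceil\big)
+s\big(\lceil\log_2M\rceil+\lceil\log_2(2n+1)\rceil\big).
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{mai2026}. That theorem asks for the same certificate with the same two-sided bound, and for the cost bound in expectation over the protocol. It allows the field stage, two further rounds using the number of bits in \eqref{eq:budget}, and $O(\log M+\log n)$ header bits for a prefix-free encoding. Our protocol may be run after any field stage, with Alice's round left empty.

Since the protocol never evaluates the field, the field stage can also be skipped, which saves at least $B_{\mathrm{field}}$ bits on every instance. For example, Mai et al.\ take $\Delta\le\varepsilon/2$ and obtain total communication $\widetilde O(\varepsilon^{-d/2})$ for smooth maps when $\hat s+s=\widetilde O(\varepsilon^{-d/2})$. By Theorem~\ref{thm:main}, this sparsity condition gives the same rate without smoothness.

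\subsection{Comparison of the Proofs}

Table~\ref{tab:comparison} lists the steps of the original argument and what replaces them. In particular, we do not need the triangle inequality for $W_1$, whose usual proof glues two couplings \citep[Section~2.4]{peyre2019}. The only geometric fact we use is the triangle inequality in $\mathbb R^d$.

\begin{table}[htb]
\centering\small
\caption{What each proof has to do.}\label{tab:comparison}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}lYY@{}}
\toprule
 & \citet[Appendix~A.1]{mai2026} & Appendix~\ref{app:main} below\\
\midrule
Counts & Evaluate and project the field, send predictions, return signed residuals, add headers, reconstruct & Send the nonzero counts and note that $t\le\hat s+s$\\
Sampling & Draw a cell, a source given the cell, and a target inside the cell & Sort the targets, then draw a rank and a source given the rank\\
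Marginals & One calculation for each side & Immediate from feasibility\\
Accuracy & Couple $\nu$ with $\tilde\nu$, apply the $W_1$ triangle inequality twice, and bound the triple sum for the lifted cost & One chain of inequalities on a common feasible set\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Tightness}

The original statement includes three qualitative remarks. One is that a trivial field reduces the protocol to sending target counts, which is what our protocol does for every field. The other two are that $\eta$ alone does not control $\hat s$ and $s$, and that Alice cannot in general evaluate the cost of the sampler. For completeness we make these two precise.

\begin{proposition}[Limits of the guarantee]\label{prop:limits}
\emph{(i)} For every $n$ and every $\eta>0$, some instance, partition, and field of error at most $\eta$ have $\hat s=n$ and $s=2n$, the largest possible values.
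\emph{(ii)} There are two instances on which Alice has the same view but $\langle\Pi,C\rangle$ differs. On one of them, $U=W_1(\mu,\nu)+2\Delta$.
\end{proposition}

\section{Discussion \& Conclusion}

The compiler theorem follows from sorting the targets and sending their nonzero cell counts. Within the budget \eqref{eq:budget} a field gives no advantage, because that budget already pays for listing every occupied cell.

This does not rule out other uses of a field. Under the margin promise of \citet[Proposition~2]{mai2026}, Alice can trust her predicted counts and no list is needed. Without a promise, set reconciliation \citep{minsky2003} suggests a way to pay for $s$ but not for $\hat s$. Our comparison concerns neither variant, and it does not affect the field-approximation estimates or the lower bounds of Mai et al.

\appendix

\section{Full Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

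Call a nonnegative $n\times n$ matrix a \emph{plan} if every row and column sums to $1/n$. For a plan $Q$ and a list of points $v=(v_1,\dots,v_n)$, put $c(Q,v)=\sum_{i,k}Q_{ik}\|x_i-v_k\|_2$. Then $\min_Qc(Q,v)$ is the $W_1$ distance from $\mu$ to the empirical measure of $v$. This is the definition of $W_1$ written in indices; if points repeat, divide the mass of a pair of points equally among the index pairs that name it.

The protocol has three steps.
\begin{enumerate}
\item Bob numbers his list $y$ so that the points in $C_1$ come first, then those in $C_2$, and so on. He sends $(j,m_j)$ in fixed-width binary for each occupied cell. The message ends when the counts add up to $n$, so the code is prefix-free.
\item Alice forms the list $\tilde y$ consisting of $m_1$ copies of $z_1$, then $m_2$ copies of $z_2$, and so on. She chooses a plan $P$ minimizing $c(P,\tilde y)$ and sets $U=c(P,\tilde y)+\Delta=W_1(\mu,\tilde\nu)+\Delta$.
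\item The public coins pick $k\in\{1,\dots,n\}$ uniformly. Bob outputs $y_k$. Using fresh coins, Alice picks $i$ with probability $nP_{ik}$ and outputs $x_i$.
\end{enumerate}

The pair $(i,k)$ has law $P$, so the marginals are exact and $\langle\Pi,C\rangle=c(P,y)$. For every $k$, the points $y_k$ and $\tilde y_k$ lie in the same cell. Hence $|c(Q,y)-c(Q,\tilde y)|\le\Delta$ for every plan $Q$. Taking $Q$ optimal for $y$ gives
\[
W_1(\mu,\nu)\le c(P,y)\le\underbrace{c(P,\tilde y)+\Delta}_{U}
\le c(Q,\tilde y)+\Delta\le c(Q,y)+2\Delta=W_1(\mu,\nu)+2\Delta,
\]
which is \eqref{eq:accuracy}.

Finally, if $m_j\ne0$, then $\hat m_j\ne0$ or $m_j-\hat m_j\ne0$. Thus Bob sends $t\le\hat s+s$ pairs of $\lceil\log_2M\rceil+\lceil\log_2(n+1)\rceil$ bits each, for a total of at most \eqref{eq:budget}. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

(i) Divide $[0,1]$ into $2n$ equal intervals and let $a=\min\{\eta/2,\,1/(4n)\}$. Take $x_i=y_i=\frac{2i-1}{2n}-a$ and $F_\theta(x)=x+2a$. The identity permutation is optimal, and the field error is $2a\le\eta$. The point $y_i$ lies in interval $2i-1$, whereas $F_\theta(x_i)$ lies in interval $2i$. Hence $\hat s=n$ and $s=2n$.

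(ii) Take $d=n=M=1$, $\Delta=1$, $z_1=1$, $x_1=0$, and the public field $F_\theta\equiv\frac12$, with $\eta=\frac12$. The inputs $y_1=0$ and $y_1=1$ give Alice the same view and the same certificate $U=2$. The only coupling has cost $0$ in the first case and $1$ in the second. In the first case, $U=W_1(\mu,\nu)+2\Delta$. \qed

\end{document}
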